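\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Finite Sample Bounds for Open-loop Subspace Identification from Two Gaussian Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subspace identification methods (SIMs) estimate a state-space model by a regression, a weighted singular value decomposition (SVD) and a realization step. He, Ziemann, Rojas, Qin and Hjalmarsson gave finite sample bounds for all three steps in open loop. We give a short, self-contained proof of their results. Persistence of excitation follows by integrating a scalar Laplace transform bound over the parameter space, which yields a negative moment of the smallest eigenvalue. A second Gaussian integral controls the noise, and the rest is linear algebra. No covering net, matrix concentration inequality or Hanson--Wright inequality is used. The main theorem is false as printed: its excitation constant and its condition on the past horizon both need amending, as we show by counterexamples. With these amendments we obtain the stated bound, with an explicit constant and a shorter burn-in time.
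\end{abstract}

\section{Introduction}\label{sec:intro}

Subspace identification methods (SIMs) descend from the realization algorithm of Ho and Kalman \cite{HoKalman}. Their open-loop variants, among them CVA, N4SID, MOESP and PARSIM, share one pattern \cite{Qin06,Qin05}. A Hankel-like matrix is estimated by regression, factored by a weighted SVD, and converted into system matrices. He et al.\ \cite{He25} bounded the error of each step for a single finite trajectory. Their main theorem concerns the regression, and the bounds for the other two steps are derived from it. This paper gives a shorter route through all three steps.

\subsection{Related Work}

The analysis in \cite{He25} follows Tsiamis and Pappas \cite{TP19}, who treated systems without inputs. It proves persistence of excitation (PE) by expanding the empirical covariance into a noise part, a state part and cross terms. The noise part is handled by truncation and the matrix Azuma and Weyl inequalities. The cross terms are handled by a self-normalized martingale bound and a matrix Markov inequality, both of which are used again for the regression error. The Hanson--Wright inequality bounds the bias, and an imported perturbation theorem covers the SVD. The conference version \cite{He24} instead quotes the PE theorem of the tutorial \cite{Tutorial}.

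The simplest PE proof that we know for such processes is due to Ziemann \cite{Ziemann22}. It bounds a Laplace transform in a fixed direction and passes to all directions with a net. The mesh of that net is set by an upper tail estimate, which needs a second net. We keep the first idea and replace the nets by an integral. Averaging over directions is familiar from PAC-Bayesian bounds for independent samples \cite{Oliveira16,Mourtada22}, negative moments of sample covariances of autoregressions were studied in \cite{FindleyWei02}, and splitting a dependent sum into residue classes goes back to \cite{Hoeffding63}. We have not seen the computation of Appendix~\ref{app:pe} elsewhere.

Our second integral is the method of mixtures \cite{PLS09,APS11}, with vector-valued noise as in \cite{Simpson26}. What is specific to this paper is the choice of the mixing variance and the estimate of the resulting determinant. Our SVD proof rearranges the dilation and Procrustes arguments of \cite{Tu16,Ge17}; arguments of this kind were brought to system identification in \cite{OO19,TP19}.

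\subsection{Contributions}

(1) We prove the regression bounds \cite[Ths.~4.1 and 4.2]{He25} from two Gaussian integrals, without invoking any concentration theorem. The whole probabilistic argument is Appendices~\ref{app:pe}--\ref{app:bias}, together with the elementary Lemma~\ref{lem:tools}.

(2) We amend the statement where it fails. The excitation constant has to be a smallest singular value, not a norm. The requirement that $p=\beta\log N$ with $\beta$ large enough has to be independent of the state basis, and it has to account for the overlap of the future innovations. Section~\ref{sec:disc} gives the counterexamples and describes one case that we leave undecided.

(3) We derive the SVD and realization bounds \cite[Ths.~5.1--5.3]{He25} from scratch, correcting two factors in the latter. The SVD bound keeps its constant and no longer needs a robustness condition.

\subsection{Structure}

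Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:recap} recalls the algorithms and the bound to be proved. Section~\ref{sec:arx} treats the regression, and Section~\ref{sec:real} the SVD and the realizations. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the results and conclude. The proofs are collected in the appendices.

\subsection{Notations}

We write $\norm{\cdot}$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms, $\sigma_n(\cdot)$ for the $n$-th largest singular value, $(\cdot)^\dagger$ for the pseudo-inverse, and $\preceq$ for the semidefinite order. A semicolon, as in $[a;b]$, stacks blocks vertically. Euler's number is $\eu$, and $\gamma$ is a standard normal scalar.

\section{Problem Formulation}\label{sec:problem}

\subsection{Models and Assumptions}

The data are generated by
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+K\Sigma_e^{1/2}e_k,\qquad y_k=Cx_k+\Sigma_e^{1/2}e_k,\qquad x_1=0,
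\end{equation}
with $x_k\in\mathbb{R}^{n_x}$, $u_k\in\mathbb{R}^{n_u}$, $y_k,e_k\in\mathbb{R}^{n_y}$ and $\Sigma_e\succ0$. With $A_K=A-KC$, the state also satisfies $x_{k+1}=A_Kx_k+Bu_k+Ky_k$. Since $x_1=0$, the covariance $\Sigma_{x,k}=\E\, x_kx_k^\top$ is nondecreasing in $k$. We adopt the assumptions of \cite{He25}.

\begin{assumption}\label{as:model}
(1) The matrices $A$ and $A_K$ have spectral radius less than one.
(2) The pair $(A,[B\ K])$ is controllable and $(A,C)$ is observable.
(3) The vectors $e_k\sim\mathcal N(0,I)$ and $u_k\sim\mathcal N(0,\sigma_u^2I)$, $k\ge1$, are mutually independent, and $\sigma_u>0$.
\end{assumption}

\subsection{Problem Formulation}

\begin{problem}\label{prob}
Let $p$ and $f$ be the past and future horizons, and let $N+p+f-1$ consecutive samples of \eqref{eq:sys} be observed. Bound, with probability at least $1-\delta$, the errors of the subspace estimates of $A$, $B$ and $C$ in a suitable state basis.
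\end{problem}

\section{A Recap of Subspace Identification Methods}\label{sec:recap}

Let $y_p(k)=[y_k;\dots;y_{k+p-1}]$, and define the past vectors $u_p(k)$ and $e_p(k)$ in the same way. For $1\le i\le f$, the future vectors are $u_i(k)=[u_{k+p};\dots;u_{k+p+i-1}]$ and, likewise, $e_i(k)$. The matrices $Z_p$, $U_i$, $E_i$, $Y_{fi}$ and $X$ have $N$ columns, the $k$-th being $[y_p(k);u_p(k)]$, $u_i(k)$, $e_i(k)$, $y_{k+p+i-1}$ and $x_k$, respectively. Put
\begin{gather*}
\Gamma_{fi}=CA^{i-1},\qquad \Gamma_f=[C;CA;\dots;CA^{f-1}],\qquad
L_p=[A_K^{p-1}K\ \cdots\ K\ \ A_K^{p-1}B\ \cdots\ B],\\
G_{fi}=[CA^{i-2}B\ \cdots\ CB\ \ 0],\qquad
H_{fi}=[CA^{i-2}K\Sigma_e^{1/2}\ \cdots\ CK\Sigma_e^{1/2}\ \ \Sigma_e^{1/2}].
\end{gather*}
The Hankel-like matrix to be estimated is $\mathcal H_{fp}=\Gamma_fL_p$.

\subsection{Step 1: Linear Regression}

The regressor $\Phi_i=[Z_p;U_i]$ has $d_i=p(n_u+n_y)+in_u\ge3$ rows. Iterating the two state equations gives the ARX models
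\begin{equation}\label{eq:arx}
Y_{fi}=\Theta_i\Phi_i+R_i,\qquad \Theta_i=[\Gamma_{fi}L_p\ \ G_{fi}],\qquad R_i=H_{fi}E_i+\Gamma_{fi}A_K^pX .
\end{equation}
PARSIM \cite{Qin05} computes $\hat\Theta_i=Y_{fi}\Phi_i^\dagger$ for each $i$ and stacks the estimates of $\Gamma_{fi}L_p$ into $\hat{\mathcal H}_{fp}$.

\subsection{Step 2: Weighted SVD}

Take invertible weights $W_1,W_2$, which may depend on the data. If $\hat{\mathcal U}\hat\Lambda\hat{\mathcal V}^\top$ is the SVD of $W_1\hat{\mathcal H}_{fp}W_2$ truncated to $n_x$ terms, then
\begin{equation}\label{eq:factors}
\hat\Gamma_f=W_1^{-1}\hat{\mathcal U}\hat\Lambda^{1/2},\qquad \hat L_p=\hat\Lambda^{1/2}\hat{\mathcal V}^\top W_2^{-1}.
\end{equation}

\subsection{Step 3: Realization of System Matrices}

Let $Z_p^+$ be $Z_p$ advanced by one time step. The CVA type realization is
\begin{equation}\label{eq:cva}
\hat X=\hat L_pZ_p,\qquad \hat C=Y_{f1}\hat X^\dagger,\qquad [\hat A\ \hat B]=\hat L_pZ_p^+[\hat X;U_1]^\dagger .
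\end{equation}
The MOESP type realization takes $\hat C$ to be the first $n_y$ rows of $\hat\Gamma_f$, $\hat B$ to be the last $n_u$ columns of $\hat L_p$, and $\hat A=(\hat\Gamma_f^-)^\dagger\hat\Gamma_f^+$. Here the superscripts $-$ and $+$ delete the last and the first block row, respectively.

\subsection{Roadmap Ahead}

Let $\phi_k$ be the $k$-th column of $\Phi_i$, and let $\Sigma_i=\E\,\phi_N\phi_N^\top$. We have $y_p(k)=\Gamma_px_k+G_pu_p(k)+H_pe_p(k)$, where the $j$-th block rows of $G_p$ and $H_p$ are $G_{fj}$ and $H_{fj}$ padded with zeros. Hence
\begin{equation}\label{eq:window}
\phi_k=\begin{bmatrix}\Gamma_px_k\\0\\0\end{bmatrix}+S_iw_k,\qquad
S_i=\begin{bmatrix}H_p&\sigma_uG_p&0\\0&\sigma_uI&0\\0&0&\sigma_uI\end{bmatrix},\qquad
w_k=\begin{bmatrix}e_p(k)\\u_p(k)/\sigma_u\\u_i(k)/\sigma_u\end{bmatrix}\sim\mathcal N(0,I).
\end{equation}
The matrix $S_i$ is invertible, and its smallest singular value does not depend on $i$. Define
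\begin{equation}\label{eq:eps}
\bar\sigma=\frac{\sigma_{\min}(S_i)}{2},\qquad
\epsilon_i^2(\delta)=\frac{\norm{H_{fi}}^2}{\bar\sigma^2}\Big(d_i\log\frac{d_i}{\delta}+\log\det\frac{\Sigma_i}{\bar\sigma^2}\Big).
\end{equation}
The main result of \cite{He25}, with $\bar\sigma$ amended as in \eqref{eq:eps}, is the following. If $p=\beta\log N$ with $\beta$ large enough and $N$ exceeds a burn-in time, then for a universal constant $c$ each of the bounds
\begin{equation}\label{eq:target}
\norm{\hat\Theta_i-\Theta_i}^2\le\frac{c\,\epsilon_i^2(\delta)}{N},\qquad
\norm{\hat{\mathcal H}_{fp}-\mathcal H_{fp}}\le\sqrt{\frac{cf}{N}}\,\max_{i\le f}\epsilon_i(\delta/f)
\end{equation}
holds with probability at least $1-2\delta$. We prove \eqref{eq:target} first and then carry it through Steps 2 and 3.

\section{Finite Sample Analysis of ARX Models}\label{sec:arx}

We fix $i$ and a number $\ell\ge1$, and whiten the regressor:
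\begin{equation}\label{eq:white}
\psi_k:=S_i^{-1}\phi_k=\xi_k+w_k,\qquad \xi_k=[H_p^{-1}\Gamma_px_k;0;0].
\end{equation}
Let $\Psi$, $\Xi$ and $\Omega$ have the columns $\psi_k$, $\xi_k$ and $w_k$ for $1\le k\le N$, and put
\begin{equation*}
V=\Psi\Psi^\top,\qquad P=I+\E\,\xi_N\xi_N^\top,\qquad \mu=\log\det P .
\end{equation*}
Since $w_k$ is independent of $x_k$, we have $\E\,\psi_k\psi_k^\top=I+\E\,\xi_k\xi_k^\top\preceq P$ for $k\le N$. The number $\mu$ does not depend on $i$, and $\Sigma_i=S_iPS_i^\top$ shows that
\begin{equation}\label{eq:mu}
0\le\mu\le\log\det(\Sigma_i/\bar\sigma^2).
\end{equation}

\subsection{Persistence of Excitation}

\begin{definition}
The burn-in time is $N_0(\ell,i)=9(p+i)(3d_i\ell+\mu)$.
\end{definition}

\begin{lemma}\label{lem:pe}
If $N\ge N_0(\ell,i)$, then with probability at least $1-(1+\sqrt2)\eu^{-\ell}$,
\begin{equation}\label{eq:pe}
\tfrac14I\preceq\tfrac1NV\preceq4d_i\ell P,\qquad\text{and hence}\qquad
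\bar\sigma^2I\preceq\tfrac1N\Phi_i\Phi_i^\top\preceq4d_i\ell\,\Sigma_i .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:pe}. It rests on the integral $\int\norm\theta^{2q}\exp(-\theta^\top V\theta/2)\,d\theta$. A small eigenvalue of $V$ makes this integral large, wherever its eigenvector points. The mean of the integral, on the other hand, can be bounded one $\theta$ at a time.

\subsection{Bound on Cross-term Error}

Neighboring vectors $e_i(k)$ share innovations, so they are not martingale differences when $i>1$. The cost of this overlap is the second term of the effective dimension
\begin{equation*}
D_i=d_i+i\,\big(n_y+\mu+\ell+\ell\min\{\mu,d_i\}\big).
\end{equation*}

\begin{lemma}\label{lem:cross}
If $N\ge2d_i$, then with probability at least $1-(1+\sqrt2)\eu^{-\ell}$,
\begin{equation*}
\norm{H_{fi}E_i\Psi^\top(V+2NI)^{-1/2}}\le5\norm{H_{fi}}\sqrt{D_i}.
\end{equation*}
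\end{lemma}

The proof is in Appendix~\ref{app:cross}.

\subsection{Bound on Truncation Bias}

We measure the bias by $b_i=\norm{\Gamma_{fi}A_K^p\Sigma_{x,N}^{1/2}}_F$. Like $\mu$, it does not depend on the state basis.

\begin{lemma}\label{lem:bias}
With probability at least $1-\sqrt2\,\eu^{-\ell}$, we have $\norm{\Gamma_{fi}A_K^pX}\le2b_i\sqrt{N\ell}$.
\end{lemma}

The proof is in Appendix~\ref{app:bias}. The following assumption replaces \cite[Assumption~4.1]{He25}.

\begin{assumption}\label{as:p}
We have $p=\lceil\beta\log N\rceil$, with $\beta$ so large that, for all $i\le f$,
\begin{equation*}
\text{(a)}\quad Nb_i^2\le d_i\norm{H_{fi}}^2,\qquad\qquad \text{(b)}\quad i\,(n_y+\mu)\le d_i .
\end{equation*}
\end{assumption}

\begin{remark}
A single $\beta$, depending only on the system and on $f$, works for all $N\ge2$. For (a), note that $b_i$ decays geometrically in $p$, uniformly in $N$. For (b), the identity $A^j=A_K^j+\sum_{l<j}A^{j-1-l}KCA_K^l$ shows that $H_p^{-1}\Gamma_p$ has the block rows $\Sigma_e^{-1/2}CA_K^j$, $0\le j<p$. Thus, for all $p$ and $N$,
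\begin{equation*}
\mu\le\mu_\infty:=\log\det\Big(I+\Sigma_{x,\infty}\sum_{j\ge0}(CA_K^j)^\top\Sigma_e^{-1}CA_K^j\Big)<\infty ,
\end{equation*}
and (b) holds once $p\ge f(1+\mu_\infty)$. For fixed $f$ and any fixed $\beta>0$, condition (b) is therefore automatic for large $N$.
\end{remark}

\subsection{Overall Bound}

Let $\Pi_i$ be the orthogonal projector onto the row space of $\Phi_i$.

\begin{theorem}\label{th:arx}
Let $0<\delta<1$, $\ell=\log(7/\delta)$ and $N\ge N_0(\ell,i)$. With probability at least $1-\delta$, \eqref{eq:pe} holds and
\begin{equation}\label{eq:general}
\norm{\hat\Theta_i-\Theta_i}\le\frac{\norm{R_i\Pi_i}}{\bar\sigma\sqrt N}\le
r_i:=\frac{15\norm{H_{fi}}}{\bar\sigma}\sqrt{\frac{D_i}{N}}+\frac{2b_i\sqrt\ell}{\bar\sigma}.
\end{equation}
Under Assumption~\ref{as:p},
\begin{equation}\label{eq:clean}
r_i\le\frac{28\norm{H_{fi}}}{\bar\sigma}\sqrt{\frac{d_i\ell}{N}}\le\frac{40\,\epsilon_i(\delta)}{\sqrt N}.
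\end{equation}
\end{theorem}

\begin{theorem}\label{th:hankel}
Let $0<\delta<1$ and $N\ge N_0(\log(7f/\delta),f)$. Under Assumption~\ref{as:p}, with probability at least $1-\delta$,
\begin{equation*}
\norm{\hat{\mathcal H}_{fp}-\mathcal H_{fp}}\le\sqrt f\,\max_{i\le f}\norm{\hat\Theta_i-\Theta_i}\le40\sqrt{\frac fN}\,\max_{i\le f}\epsilon_i(\delta/f).
\end{equation*}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:bias}. They give \eqref{eq:target} with $c=1600$.

\begin{remark}
The burn-in time of \cite{He25} is sufficient here. Condition (b) gives $N_0(\ell,i)\le36d_i^2\ell$. The threshold required in \cite[Th.~4.1]{He25} is at least the quantity $N_W$ of \cite[App.~I]{He25}, which exceeds $128d_i^2\log(9d_i/\delta)$. The same comparison with $\delta/f$ applies to Theorem~\ref{th:hankel}.
\end{remark}

\section{Robustness of Balanced Realization}\label{sec:real}

No new random events are needed in this section. As in \cite{He25}, the horizons are taken long enough for $\mathcal H_{fp}$ to have rank $n_x$.

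\subsection{Weighted Singular Value Decomposition}

The weights of MOESP and PARSIM are $W_1=I$ and $W_2=(\frac1NZ_p\Pi_{U_f}^\perp Z_p^\top)^{1/2}$, where $\Pi_{U_f}^\perp=I-U_f^\dagger U_f$.

\begin{lemma}\label{lem:weight}
If \eqref{eq:pe} holds for $i=f$, this weight satisfies $\bar\sigma^2I\preceq W_2^2\preceq4d_f\ell\norm{\Sigma_f}I$.
\end{lemma}

From now on the weights are arbitrary invertible matrices. Let $\bar\Gamma_f$ and $\bar L_p$ be the factors \eqref{eq:factors} computed from the true matrix $W_1\mathcal H_{fp}W_2=\mathcal U\Lambda\mathcal V^\top$.

\begin{theorem}\label{th:svd}
There is an orthogonal matrix $T$ such that $\Delta_\Gamma=\hat\Gamma_f-\bar\Gamma_fT$ and $\Delta_L=\hat L_p-T^\top\bar L_p$ satisfy
\begin{equation*}
\max\Big\{\frac{\norm{\Delta_\Gamma}}{\norm{W_1^{-1}}},\frac{\norm{\Delta_L}}{\norm{W_2^{-1}}}\Big\}
\le\sqrt{\frac{40n_x}{\sigma_{n_x}(\mathcal H_{fp})}}\;\norm{\hat{\mathcal H}_{fp}-\mathcal H_{fp}}\,
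\norm{W_1}\norm{W_2}\norm{W_1^{-1}}^{1/2}\norm{W_2^{-1}}^{1/2}.
\end{equation*}
\end{theorem}

Both statements are proved in Appendix~\ref{app:svd}. Theorem~\ref{th:svd} is \cite[Th.~5.1]{He25} without its robustness condition
\begin{equation}\label{eq:robust}
\norm{W_1(\hat{\mathcal H}_{fp}-\mathcal H_{fp})W_2}\le\tfrac14\sigma_{n_x}(W_1\mathcal H_{fp}W_2).
\end{equation}

\subsection{Bounds on System Matrices}

Two rank factorizations of $\mathcal H_{fp}$ differ by a change of state basis. In this subsection $A,B,C,K$ are written in the basis for which $\Gamma_f=\bar\Gamma_fT$ and $L_p=T^\top\bar L_p$. Thus $A,B,C$ are the matrices called $T^\top\bar AT$, $T^\top\bar B$, $\bar CT$ in \cite{He25}.

\subsubsection{CVA Type Realization}

The conditioning of \eqref{eq:cva} is measured by $J_0=Z_p\hat X^\dagger$ and $J_1=\Phi_1[\hat X;U_1]^\dagger$.

\begin{theorem}\label{th:cva}
Suppose that $\hat L_p$ has rank $n_x$, as it does under \eqref{eq:robust}. On the event of Theorem~\ref{th:arx} for $i=1$,
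\begin{align*}
\norm{\hat C-C}&\le\norm{J_0}\big(\norm C\norm{\Delta_L}+r_1\big),\\
\norm{[\hat A-A\ \ \hat B-B]}&\le\norm{J_1}\Big(\big(1+\norm A+\norm{\hat\Theta_1}\big)\norm{\Delta_L}+\norm Kr_1+\frac{\sqrt f\max_{i\le f}b_i}{2\bar\sigma\,\sigma_{n_x}(\bar\Gamma_f)}\Big).
\end{align*}
Moreover, $\norm{J_0}$ and $\norm{J_1}$ are at most $2\sqrt{d_1\ell\norm{\Sigma_1}}\big/\big(\bar\sigma\min\{1,\sigma_{n_x}(\hat L_p)\}\big)$.
\end{theorem}

\subsubsection{MOESP Type Realization}

Put $\sigma_o=\min\{\sigma_{n_x}(\hat\Gamma_f^-),\sigma_{n_x}(\bar\Gamma_f^-)\}$.

\begin{theorem}\label{th:moesp}
We have $\norm{\hat C-C}\le\norm{\Delta_\Gamma}$ and $\norm{\hat B-B}\le\norm{\Delta_L}$. If $\sigma_o>0$, then also
\begin{equation*}
\norm{\hat A-A}\le\frac{\norm{\bar\Gamma_f}+\sigma_o}{\sigma_o^2}\norm{\Delta_\Gamma}.
\end{equation*}
\end{theorem}

The proofs are in Appendix~\ref{app:real}. Together with Theorems~\ref{th:hankel} and~\ref{th:svd}, these bounds solve Problem~\ref{prob}.

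\begin{remark}
Theorem~\ref{th:cva} has the factorization, noise and bias terms of \cite[Th.~5.2]{He25}, with explicit coefficients. The summand $\norm{\hat\Theta_1}\le\norm{\Theta_1}+r_1$ is absent there; it arises because $Z_p^+$ contains $Y_{f1}$, which is not a regressor.

In \cite[Th.~5.3]{He25}, $\norm{\mathcal H_{fp}}^{1/2}$ stands in place of $\norm{\bar\Gamma_f}$. The two agree for identity weights, but the former is not valid in general. Multiplying $W_2$ by a large scalar would then give $\norm{\hat A-A}\le\norm{\Delta_\Gamma}/\sigma_o$ in the limit. This fails for $\Gamma_f=[1;a]$ with $a\ne0$ and a small $\Delta_\Gamma$ orthogonal to $\Gamma_f$.
\end{remark}

\section{Discussions}\label{sec:disc}

\subsection{Why the Statement Has to Be Amended}

\subsubsection{The excitation constant}
In \cite{He25}, $\bar\sigma$ is defined through norms and is at least $\norm{S_i}/2\ge\sigma_u/2$. Take the scalar system $A=K=1/2$, $B=0$, $C=\Sigma_e=1$, for which $A_K=0$. Its output does not depend on $\sigma_u$. With that definition, $\log\det(\Sigma_i/\bar\sigma^2)\to-\infty$ as $\sigma_u\to\infty$, for fixed $p$ and $i$ and uniformly in $N$. So $\epsilon_i^2(\delta)$ becomes negative.

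\subsubsection{The state basis}
The condition on $\beta$ in \cite{He25} is $\norm{CA_K^p}\norm{\Sigma_{x,N}}\le N^{-3}$. Replacing $x_k$ by $tx_k$ multiplies its left side by $t$ and changes neither the data nor \eqref{eq:target}. The condition can therefore be met for any $p$ and $N$, and it does not control the bias. Condition (a) is a basis-free substitute. It follows from $\norm{\Gamma_{fi}A_K^p}^2\norm{\Sigma_{x,N}}\le N^{-3}$ whenever $N\norm{H_{fi}}\ge1$.

\subsubsection{The overlap}
The proof of \cite[Lemma~2]{He25} treats the vectors $e_i(k)$ as martingale differences. This matters: without a condition such as (b), the first bound in \eqref{eq:target} fails even when $b_i=0$. Let $s\ge2$, $n_y=i=s+1$, $p=n_u=\sigma_u=1$, $B=0$, and
\begin{equation*}
y_k=e_k+s^{-1/2}(e_{k-1}+\dots+e_{k-s}),
\end{equation*}
with the last $s$ innovations as the state. This realization is minimal and $A^s=0$. The moving-average polynomial $h$ satisfies $h(1)>0$ and $(1-z)h(z)=1-(1-s^{-1/2})z-s^{-1/2}z^{s+1}$. Hence $h$ has no zero in the closed unit disc, and $A_K$ is stable.

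Here $\Gamma_{fi}=0$, so $b_i=0$, and the condition of \cite{He25} can be met by rescaling the state. Both definitions give $\bar\sigma=1/2$. Also $\norm{H_{fi}}^2=2$, $d_i=2s+3$, and $\Sigma_i=\mathrm{diag}(2I,I)$ for $N>s$. Thus $\epsilon_i^2(\delta)=\mathcal O(s\log s)$ for fixed $\delta$.

The output channels are independent, with autocovariances $\rho_l\ge1-|l|/s$ for $|l|\le s$. Consider the $s$ entries of $\sqrt N(\hat\Theta_i-\Theta_i)$ that link the first output to the past of the other outputs. As $N\to\infty$, $\Phi_i\Phi_i^\top/N$ tends to $\Sigma_i$. By the central limit theorem for finitely dependent sequences, these entries converge jointly to independent centered normals of variance $\frac14\sum_l\rho_l^2\ge s/6$. So $N\norm{\hat\Theta_i-\Theta_i}^2$ is at least of order $s^2$, and no universal $c$ exists. Since $D_i$ has order $s^2$, the bound \eqref{eq:general} is sharp in this example.

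\subsection{Short Past Horizons}

The bound \eqref{eq:general} holds for all $p$ and $i$, and its proof uses neither stability nor minimality. Since $D_i\le4i(d_i\ell+\mu)$, condition (a) alone gives $r_i\le46\sqrt i\,\epsilon_i(\delta)/\sqrt N$. The overlap costs the same factor $\sqrt i$ in \cite[Th.~3]{TP19}, and condition (b) is what removes it.

One case remains undecided. In the example above, $\Gamma_{fi}A_K^p$ vanishes but $A_K^p$ does not. If $A_K^p$ itself is negligible while (b) fails, we prove \eqref{eq:target} only with $c$ proportional to $f$, and we do not know whether a universal $c$ is possible.

\section{Conclusion}\label{sec:concl}

The finite sample analysis of open-loop SIMs reduces to two scalar exponential inequalities, each integrated over the parameter space. The first gives persistence of excitation, and the second controls the overlapping innovations. The SVD and both realization algorithms then require only linear algebra.

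\appendices

\section{Persistence of Excitation}\label{app:pe}

\begin{proof}[Proof of Lemma~\ref{lem:pe}]
Write $d=d_i$, $m=p+i$ and $q=N/(6m)$. The burn-in condition gives $q\ge d$.

\emph{Step 1 (One direction).}
For real $a,b$ we have $\E\,\eu^{-(a+b\gamma)^2/2}\le(1+b^2)^{-1/2}$. Given the inputs and innovations before time $k$, the vectors $\xi_k$ and $\psi_j$, $j\le k-m$, are known, while $w_k\sim\mathcal N(0,I)$. So for $\theta\in\mathbb R^d$, the conditional mean of $\exp(-\frac m2(\theta^\top\psi_k)^2)$ is at most $(1+m\norm\theta^2)^{-1/2}$. Apply this successively along each residue class of $k$ modulo $m$, and combine the $m$ classes by H\"older's inequality:
\begin{equation*}
\E\,\eu^{-\theta^\top V\theta/2}\le(1+m\norm\theta^2)^{-N/(2m)}=(1+m\norm\theta^2)^{-3q}.
\end{equation*}

\emph{Step 2 (Integration).}
Let $\mathcal I=\int_{\mathbb R^d}\norm\theta^{2q}\eu^{-\theta^\top V\theta/2}\,d\theta$. The Bernoulli and AM--GM inequalities give
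\begin{equation*}
(1+m\norm\theta^2)^{2q}\ge(4m\norm\theta^2)^q,\qquad
(1+m\norm\theta^2)^{q}\ge\Big(1+\frac{mq\norm\theta^2}{d}\Big)^d\ge\prod_{j=1}^d(1+mq\theta_j^2).
\end{equation*}
Since $\int_{\mathbb R}(1+mqt^2)^{-1}dt=\pi\sqrt{6/N}$, Step 1 yields
\begin{equation*}
\E\,\mathcal I\le(4m)^{-q}(6\pi^2/N)^{d/2}.
\end{equation*}
In particular $\mathcal I$ is finite, and so $V\succ0$, almost surely. For a lower bound, replace $\norm\theta$ by the modulus of the coordinate of $\theta$ along a bottom eigenvector of $V$:
\begin{equation*}
\mathcal I\ge(2\pi)^{d/2}\det(V)^{-1/2}\,\lambda_{\min}(V)^{-q}\,\E|\gamma|^{2q}.
\end{equation*}
By Stirling's bound, $\E|\gamma|^{2q}=2^q\,\Gamma(q+\frac12)/\sqrt\pi\ge(2q/\eu)^q$. With $\hat V=V/N$, the two estimates give
\begin{equation}\label{eq:negmom}
\E\big[\det(\hat V)^{-1/2}\lambda_{\min}(\hat V)^{-q}\big]\le(3\pi)^{d/2}(3\eu/4)^q .
\end{equation}

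\emph{Step 3 (Markov's inequality).}
The variable $\tr(P^{-1}\hat V)=\norm{P^{-1/2}\Psi}_F^2/N$ has mean at most $d$. By Lemma~\ref{lem:tools}, the event $\mathcal E$ that it is at most $4d\ell$ has probability at least $1-\sqrt2\,\eu^{-\ell}$. On $\mathcal E$ we have $\hat V\preceq4d\ell P$ and, by the same lemma, $\log\det\hat V\le\mu+4d\ell-d$. Hence \eqref{eq:negmom} gives
\begin{equation*}
\mathbb P\big(\mathcal E\cap\{\lambda_{\min}(\hat V)<\tfrac14\}\big)
\le\eu^{\mu/2+2d\ell}\Big(\frac{3\pi}{\eu}\Big)^{d/2}\Big(\frac{3\eu}{16}\Big)^q
\le\exp\Big(\frac\mu2+2d\ell+\frac{2d}3-\frac N{9m}\Big)\le\eu^{-d\ell/3}\le\eu^{-\ell}.
\end{equation*}
Here we used $\log(3\pi/\eu)<4/3$, $\log(16/(3\eu))>2/3$ and $d\ge3$. The second part of \eqref{eq:pe} follows from $\Phi_i=S_i\Psi$.
\end{proof}

\section{Bound on Cross-term Error}\label{app:cross}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
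Write $d=d_i$, $H=H_{fi}/\norm{H_{fi}}$ and
\begin{equation*}
\mathcal G=HE_i\Psi^\top(V+2NI)^{-1}\Psi E_i^\top H^\top,\qquad \hat\mu=\log\det(I+\Xi\Xi^\top/N).
\end{equation*}
We must show that $\norm{\mathcal G}\le25D_i$.

\emph{Step 1 (One direction).}
Stack all innovations in a vector $\mathbf e$. For $a\in\mathbb R^{n_y}$ with $\norm a\le1$, define the deterministic matrix $M_a$ by $(M_a\mathbf e)_k=a^\top He_i(k)$, $1\le k\le N$, and let $Q_a=M_aM_a^\top$. The rows of $M_a$ have norm at most one, and each $e_t$ occurs in at most $i$ of the vectors $e_i(k)$. Therefore
\begin{equation}\label{eq:Q}
\tr Q_a\le N,\qquad \norm{Q_a}\le i .
\end{equation}
Put $s_a=\Psi M_a\mathbf e=\Psi E_i^\top H^\top a$ and $V_a=\Psi Q_a\Psi^\top$. For $\theta\in\mathbb R^d$, let $c_t$ be the block of $M_a^\top\Psi^\top\theta$ that multiplies $e_t$. It involves only those $\psi_k$ with $k+p\le t$, so it is a function of the inputs and of $e_1,\dots,e_{t-1}$. Fixing the inputs and integrating out the innovations from last to first gives
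\begin{equation}\label{eq:mart}
\E\exp\big(\theta^\top s_a-\tfrac12\theta^\top V_a\theta\big)=\E\prod_t\exp\big(c_t^\top e_t-\tfrac12\norm{c_t}^2\big)=1 .
\end{equation}

\emph{Step 2 (Integration).}
Average \eqref{eq:mart} over $\theta\sim\mathcal N(0,I/(2iN))$:
\begin{equation*}
\E\Big[\det\Big(I+\frac{V_a}{2iN}\Big)^{-1/2}\exp\Big(\tfrac12s_a^\top(V_a+2iNI)^{-1}s_a\Big)\Big]=1 .
\end{equation*}
By \eqref{eq:Q}, $V_a\preceq iV$, so the exponent is at least $a^\top\mathcal Ga/(2i)$. Since $\Psi=\Xi+\Omega$, we also have $V_a\preceq2i\,\Xi\Xi^\top+2\Omega Q_a\Omega^\top$. Lemma~\ref{lem:tools}(ii) then bounds the log-determinant by $\hat\mu+\tau_a$, where $\tau_a=\tr(\Omega Q_a\Omega^\top)/(iN)$. Thus
\begin{equation*}
\E\exp\Big(\frac{a^\top\mathcal Ga}{2i}-\frac{\hat\mu+\tau_a}{2}\Big)\le1 .
\end{equation*}
Each of the $d$ rows of $\Omega$ has law $\mathcal N(0,I_N)$. Jensen's inequality over the rows, \eqref{eq:Q}, and $(1-x)^{-1/2}\le\eu^x$ on $[0,\frac12]$ give
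\begin{equation*}
\E\,\eu^{\tau_a/2}\le\det\Big(I-\frac{d}{iN}Q_a\Big)^{-1/2}\le\eu^{d/i}.
\end{equation*}
By the Cauchy--Schwarz inequality, the last two displays imply $\E\exp\big(a^\top\mathcal Ga/(4i)-\hat\mu/4\big)\le\eu^{d/(2i)}$.

Now average over $a$ uniformly in the unit ball. If $v$ is a top unit eigenvector of $\mathcal G$, the ball of radius $1/4$ about $3v/4$ fills a fraction $4^{-n_y}$ of the unit ball, and $a^\top\mathcal Ga\ge\norm{\mathcal G}/4$ on it. Hence
\begin{equation*}
\E\exp\Big(\frac{\norm{\mathcal G}}{16i}-\frac{\hat\mu}4\Big)\le4^{n_y}\eu^{d/(2i)} .
\end{equation*}

\emph{Step 3 (Markov's inequality).}
With probability at least $1-\eu^{-\ell}$, we get $\norm{\mathcal G}\le8d+i(23n_y+4\hat\mu+16\ell)$. By Lemma~\ref{lem:tools}(ii) and $P\succeq I$, we have $\hat\mu\le\mu+\norm{P^{-1/2}\Xi}_F^2/N$. The last term has mean at most $\tr(I-P^{-1})\le\min\{\mu,d\}$. By Lemma~\ref{lem:tools}(i), it is at most $4\ell\min\{\mu,d\}$ with probability at least $1-\sqrt2\,\eu^{-\ell}$. On both events $\norm{\mathcal G}\le23D_i$.
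\end{proof}

\section{Truncation Bias and Overall Bound}\label{app:bias}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Apply Lemma~\ref{lem:tools}(i), using $\E\norm{\Gamma_{fi}A_K^pX}_F^2\le Nb_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:arx}]
The conclusions of Lemmas~\ref{lem:pe}--\ref{lem:bias} hold together except with probability $(2+3\sqrt2)\eu^{-\ell}\le\delta$. Then $\hat\Theta_i-\Theta_i=R_i\Pi_i\Phi_i^\dagger$ and $\norm{\Phi_i^\dagger}\le1/(\bar\sigma\sqrt N)$. Also $V+2NI\preceq9V$, so
\begin{equation*}
\norm{R_i\Pi_i}\le\norm{H_{fi}E_i\Psi^\top V^{-1/2}}+\norm{\Gamma_{fi}A_K^pX}\le15\norm{H_{fi}}\sqrt{D_i}+2b_i\sqrt{N\ell}.
\end{equation*}
This is \eqref{eq:general}. Condition (b) gives $D_i\le3d_i\ell$. With (a) and $15\sqrt3+2<28$, the first inequality in \eqref{eq:clean} follows. The second follows from \eqref{eq:mu} and $\ell\le2\log(d_i/\delta)$.
\end{proof}

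\begin{proof}[Proof of Theorem~\ref{th:hankel}]
Apply Theorem~\ref{th:arx} with $\delta/f$ to each $i\le f$. The squared norm of a stacked matrix is at most the sum of the squared norms of its blocks.
\end{proof}

\section{Weighted Singular Value Decomposition}\label{app:svd}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
For a unit vector $v$, we have $v^\top W_2^2v=\frac1N\min_z\norm{\Phi_f^\top[v;z]}^2$. Apply the lower bound in \eqref{eq:pe} to the minimizing $z$, and the upper bound to $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:svd}]
Let $M=W_1\mathcal H_{fp}W_2$, $\hat M=W_1\hat{\mathcal H}_{fp}W_2$, $\eta=\norm{\hat M-M}$ and $\Pi=\hat{\mathcal U}\hat{\mathcal U}^\top$. The truncation $\Pi\hat M$ is a best approximation of $\hat M$ of rank at most $n_x$, so $\norm{(I-\Pi)\hat M}\le\eta$. In
\begin{equation*}
\Pi\hat M-M=\Pi(\hat M-M)-(I-\Pi)M,
\end{equation*}
the two terms have orthogonal ranges, rank at most $n_x$, and norms at most $\eta$ and $2\eta$. Hence $\norm{\Pi\hat M-M}_F^2\le5n_x\eta^2$.

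Put $F=[\mathcal U;\mathcal V]\Lambda^{1/2}$ and $\hat F=[\hat{\mathcal U};\hat{\mathcal V}]\hat\Lambda^{1/2}$. Then $FF^\top$ is the positive part of the symmetric matrix $2\big[\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\big]$, and the same holds for $\hat F$ and $\Pi\hat M$. Taking the positive part is the Frobenius projection onto the convex cone of positive semidefinite matrices, so it is nonexpansive. Therefore
\begin{equation*}
\norm{\hat F\hat F^\top-FF^\top}_F^2\le8\norm{\Pi\hat M-M}_F^2\le40n_x\eta^2 .
\end{equation*}
By the polar decomposition, there is an orthogonal $T$ for which $\hat F^\top FT$ is symmetric and positive semidefinite. Let $F_\pm=\hat F\pm FT$. Then $F_+^\top F_-$ is symmetric, and $F_+^\top F_+\succeq T^\top F^\top FT\succeq2\sigma_{n_x}(M)I$. Since $\hat F\hat F^\top-FF^\top=\frac12(F_-F_+^\top+F_+F_-^\top)$,
\begin{equation*}
\norm{\hat F\hat F^\top-FF^\top}_F^2=\tfrac12\norm{F_-F_+^\top}_F^2+\tfrac12\tr\big((F_+^\top F_-)^2\big)\ge\sigma_{n_x}(M)\norm{F_-}_F^2 .
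\end{equation*}
Thus $\norm{F_-}\le\eta\sqrt{40n_x/\sigma_{n_x}(M)}$. The two blocks of $F_-$ are $W_1\Delta_\Gamma$ and $(\Delta_LW_2)^\top$. To finish, use $\eta\le\norm{W_1}\norm{W_2}\norm{\hat{\mathcal H}_{fp}-\mathcal H_{fp}}$ and $\sigma_{n_x}(M)\ge\sigma_{n_x}(\mathcal H_{fp})/(\norm{W_1^{-1}}\norm{W_2^{-1}})$.
\end{proof}

\section{Bounds on System Matrices}\label{app:real}

\begin{proof}[Proof of Theorem~\ref{th:cva}]
By \eqref{eq:pe}, the singular values of $\Phi_1$ and of $Z_p$ lie between $\bar\sigma\sqrt N$ and $2\sqrt{Nd_1\ell\norm{\Sigma_1}}$. So $\hat X=\hat L_pZ_p$ and $[\hat X;U_1]=\mathrm{diag}(\hat L_p,I)\Phi_1$ have full row rank, and the bounds on $J_0$ and $J_1$ follow. The inclusions of row spaces give $\hat X^\dagger=\Pi_1Z_p^\dagger J_0$ and $[\hat X;U_1]^\dagger=\Phi_1^\dagger J_1$.

By \eqref{eq:arx}, $Y_{f1}=CL_pZ_p+R_1=C\hat X-C\Delta_LZ_p+R_1$. Hence
\begin{equation*}
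\hat C-C=(R_1\Pi_1Z_p^\dagger-C\Delta_L)J_0,
\end{equation*}
and \eqref{eq:general} gives the first bound.

Let $Z_0$ have the columns $[y_k;u_k]$, $1\le k\le N$. The definition of $L_p$ gives $L_pZ_p^+=A_KL_pZ_p+KY_{f1}+BU_1-A_K^p[K\ B]Z_0$. Substituting for $Y_{f1}$, we obtain
\begin{equation*}
[\hat A-A\ \ \hat B-B]=\big(\Delta_LZ_p^+-A\Delta_LZ_p+KR_1-A_K^p[K\ B]Z_0\big)\Phi_1^\dagger J_1 .
\end{equation*}
The matrices $Z_p$ and $Z_0$ consist of distinct rows of $\Phi_1$, so $\norm{Z_p\Phi_1^\dagger}=\norm{Z_0\Phi_1^\dagger}=1$. The matrix $Z_p^+$ consists of such rows and of $Y_{f1}$, so $\norm{Z_p^+\Phi_1^\dagger}\le1+\norm{\hat\Theta_1}$. Also $\norm{R_1\Phi_1^\dagger}\le r_1$.

Finally, $\Sigma_e$ and $\sigma_u^2I$ are diagonal blocks of $S_1S_1^\top$. Hence $\Sigma_{x,N}\succeq K\Sigma_eK^\top+\sigma_u^2BB^\top\succeq4\bar\sigma^2[K\ B][K\ B]^\top$, and
\begin{equation*}
\sigma_{n_x}(\bar\Gamma_f)\,\norm{A_K^p[K\ B]}\le\norm{\Gamma_fA_K^p[K\ B]}\le\frac{\sqrt f\max_{i\le f}b_i}{2\bar\sigma}.\qedhere
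\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:moesp}]
The errors of $\hat C$ and $\hat B$ are blocks of $\Delta_\Gamma$ and $\Delta_L$. From $\Gamma_f^+=\Gamma_f^-A$ we get $\norm A\le\norm{\bar\Gamma_f}/\sigma_o$ and $\hat A-A=(\hat\Gamma_f^-)^\dagger(\Delta_\Gamma^+-\Delta_\Gamma^-A)$. Thus $\norm{\hat A-A}\le(1+\norm A)\norm{\Delta_\Gamma}/\sigma_o$, which gives the claim.
\end{proof}

\section{A Technical Lemma}

\begin{lemma}\label{lem:tools}
(i) If $g$ is a centered Gaussian vector or matrix with $\E\norm g_F^2\le s$, then $\mathbb P(\norm g_F^2>4\ell s)\le\sqrt2\,\eu^{-\ell}$.

(ii) For $d\times d$ matrices $M,Q\succ0$, we have $\log\det M\le\log\det Q+\tr(Q^{-1}M)-d$.
\end{lemma}

\begin{proof}
(i) We may assume that $s=\E\norm g_F^2>0$. Then $\norm g_F^2/s$ is a convex combination of squares of standard normals. Jensen's inequality gives $\E\exp(\norm g_F^2/(4s))\le\E\,\eu^{\gamma^2/4}=\sqrt2$, and Markov's inequality finishes the proof.

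(ii) Apply $\log t\le t-1$ to the eigenvalues of $Q^{-1}M$.
\end{proof}

\end{document}
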